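\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{proposition}{\indent Proposition}
\newtheorem{definition}{\indent Definition}
\newtheorem{example}{\indent Example}
\newtheorem{remark}{\indent Remark}

\begin{document}

\title{Quantum Hamiltonian Identifiability of Exchange Chains via Spectral Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Dong, Sone, Petersen, Yonezawa and Cappellaro used similarity transformations to decide when the parameter magnitudes of a nearest-neighbor exchange chain are determined by noise-free measurements on an end qubit prepared in an eigenstate of $X_1$. For almost all parameters and any known length of at least two qubits, measuring $X_1$ suffices when there is no transverse field. In an unknown site-dependent transverse field, $X_1$ fails while $Y_1$ suffices. In this paper, we give short, self-contained proofs of these three theorems. The two outputs are the cosine and sine transforms of one probability distribution on the eigenvalues of a tridiagonal matrix. The cosine transform cannot see the signs of the eigenvalues. The sine transform determines the distribution, by positivity alone, whenever no two eigenvalues (equal or not) sum to zero. No minimality analysis or realization theory is needed. The same method describes exactly the exceptional parameters for which $Y_1$ fails.
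\end{abstract}

\begin{IEEEkeywords}
Quantum system; Hamiltonian identifiability; spin chain; tridiagonal matrix; spectral weight.
\end{IEEEkeywords}

\section{INTRODUCTION}\label{sec:intro}

\IEEEPARstart{I}{n} many quantum devices only a small part of the system can be prepared and read out, and the Hamiltonian of the whole must be inferred from this probe. Such an inference is possible only if different parameter values produce different data. Deciding whether they do is the Hamiltonian identifiability problem, and a spin chain probed at one end is its standard test case.

Several methods have been applied to this case. Burgarth, Maruyama and Nori \cite{bmn09} recovered couplings from the spectral data seen by the end spin, in analogy with classical inverse problems of vibration \cite{gladwell}. Di Franco, Paternostro and Kim \cite{franco} treated the exchange chain without field using one observable. Ref.~\cite{bmn11} included a transverse field, using a complex amplitude that combines the two observables $X_1$ and $Y_1$. Sone and Cappellaro \cite{sone} tested identifiability with Gr\"obner bases. Wang \emph{et al.} \cite{wang} then settled the single-observable problem for exchange chains of arbitrary length by the Similarity Transformation Approach (STA), which was used again in \cite{yu}. In particular, they corrected a conclusion of \cite{sone} by proving that $Y_1$ alone almost always identifies the chain in a transverse field. More recently, Matsuura \emph{et al.} \cite{matsuura} reconstructed an effective tridiagonal matrix, rather than the Hamiltonian itself, from a probe autocorrelation function.

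We are not aware of a proof of the two transverse-field theorems other than the one in \cite{wang}. For $Y_1$, that proof establishes controllability and observability, invokes Kalman's equivalence theorem, solves two Sylvester equations (the second after a discriminant argument), and ends with a recursion on pairs of matrix blocks. Here we replace these steps by one inequality. The $Y_1$ data force the spectral weight of any competing chain to be pointwise at least the true one. Both weights have total mass one, so they are equal.

The contributions of this paper are the following.
\begin{itemize}
\item The three spin-chain theorems of \cite{wang} are proved at full strength, that is, for almost every true parameter, against every competing parameter, and for every length of at least two qubits. The proofs use two classical lemmas, each proved here in one paragraph.
\item For the transverse-field model with at least two qubits, the condition under which $Y_1$ identifies the chain is shown to be necessary as well as sufficient.
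\item The remaining theorem of \cite{wang}, on a single element of a system matrix, is obtained by one differentiation.
\end{itemize}

The ingredients have earlier sources. The correspondence between tridiagonal matrices and their spectral weights is classical \cite{gladwell,simon}. Our proofs of it use the walk expansion of moments \cite{flajolet} and the Lanczos process \cite{lanczos}, and we claim no novelty for the field-free case. The fact that a probability distribution can be determined by its sine transform is also known: Norvidas \cite{norvidas} characterized the characteristic functions that are determined by their imaginary parts, and our inequality is an elementary finite instance of this phenomenon. From \cite{wang} we keep two ideas, namely reversing the sign of an eigenvalue and restoring tridiagonal form, and testing a Kronecker sum at the identity matrix. What we add is the reduction of the $Y_1$ problem to positivity, a shorter argument for $X_1$, and the exact exceptional set for $Y_1$.

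Sec.~\ref{sec:prelim} formulates the problem and Sec.~\ref{sec:weights} introduces spectral weights. The models without and with transverse field are treated in Sec.~\ref{sec:nofield} and Sec.~\ref{sec:field}. Sec.~\ref{sec:element} deals with a single matrix element, and Sec.~\ref{sec:concl} gives our conclusions.

Notation: $X_j,Y_j,Z_j$ are the Pauli matrices on qubit $j$, $\mathrm{i}=\sqrt{-1}$, and $e_j$ is the $j$th standard basis vector. A prime marks a quantity belonging to a competing parameter $\theta'$. ``Almost every'' refers to Lebesgue measure. The zero set of a nonzero polynomial has measure zero.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{sec:prelim}

\subsection{Exchange models and their outputs}

Consider $N$ qubits evolving by $\dot\rho=-\mathrm{i}[H,\rho]$, where
\begin{equation}\label{eq:H}
H=\sum_{j=1}^{N}\frac{a_j}{2}Z_j+\sum_{j=1}^{N-1}\frac{b_j}{2}(X_jX_{j+1}+Y_jY_{j+1})
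\end{equation}
with real fields $a_j$ and real couplings $b_j$. Two models with unknown parameter $\theta\in\mathbb{R}^n$ are studied in \cite{wang}.
\begin{itemize}
\item \emph{Without transverse field:} $n=N-1$, $a_j=0$ and $b_j=(-1)^j\theta_j$.
\item \emph{With transverse field:} $n=2N-1$ and $\theta=(a_1,b_1,a_2,\dots,b_{N-1},a_N)^T$.
\end{itemize}
The probe starts in an eigenstate of $X_1$ and the other qubits are maximally mixed. We take $\rho(0)=(I+X_1)/2^N$, since the other eigenstate only reverses the sign of the outputs. The output is either $y_X(t)=\mathrm{Tr}(X_1\rho(t))$ or $y_Y(t)=\mathrm{Tr}(Y_1\rho(t))$, known exactly for $t\ge0$.

Associate with (\ref{eq:H}) the real symmetric tridiagonal matrix
\begin{equation}\label{eq:J}
J=\begin{pmatrix}
a_1&-b_1&&\\
-b_1&a_2&\ddots&\\
&\ddots&\ddots&-b_{N-1}\\
&&-b_{N-1}&a_N
\end{pmatrix}.
\end{equation}
Every real symmetric tridiagonal $N\times N$ matrix arises from the model with transverse field. To compute the outputs, use the Jordan--Wigner operators $P_j=Z_1\cdots Z_{j-1}X_j$ and $Q_j=Z_1\cdots Z_{j-1}Y_j$. Only the field at site $j$ and the two adjacent bonds can fail to commute with them. With $b_0=b_N=0$, the Pauli relations give
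\begin{align*}
\mathrm{i}[H,P_j]&=b_{j-1}Q_{j-1}-a_jQ_j+b_jQ_{j+1},\\
\mathrm{i}[H,Q_j]&=-b_{j-1}P_{j-1}+a_jP_j-b_jP_{j+1}.
\end{align*}
Hence $z_j=\mathrm{Tr}((P_j+\mathrm{i}Q_j)\rho)$ satisfies $\dot z=\mathrm{i}Jz$ and $z(0)=e_1$, and
\begin{equation}\label{eq:out}
y_X(t)=(\cos Jt)_{11},\qquad y_Y(t)=(\sin Jt)_{11}.
\end{equation}

\begin{remark}
Up to the sign convention for $y_Y$, these are the outputs of the linear systems from which \cite{wang} starts. With a field, the system matrix there is $\left(\begin{smallmatrix}0&J\\-J&0\end{smallmatrix}\right)$ after reordering the coordinates. Without a field, it is $\mathrm{i}DJD^{-1}$ for a diagonal unitary matrix $D$.
\end{remark}

\subsection{Hamiltonian identifiability}

As in \cite{sone,wang}, the goal is to determine the magnitudes of the parameters.

\begin{definition}\label{def:id}
Fix a model, its length and an observable. A value $\theta$ is \emph{identifiable} if every $\theta'\in\mathbb{R}^n$ with the same output satisfies $|\theta'_i|=|\theta_i|$ for all $i$. The model is \emph{identifiable} if almost every $\theta$ is identifiable, and \emph{unidentifiable} otherwise.
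\end{definition}

\section{HAMILTONIAN IDENTIFIABILITY VIA SPECTRAL WEIGHTS}\label{sec:weights}

For $\lambda\in\mathbb{R}$, let $w(\lambda)$ be the squared length of the orthogonal projection of $e_1$ onto $\ker(J-\lambda I)$. We call $w$ the \emph{spectral weight} of $J$. It is nonnegative, vanishes off the spectrum of $J$, and has total mass $\sum_\lambda w(\lambda)=1$. By the spectral theorem,
\begin{equation}\label{eq:spec}
(f(J))_{11}=\sum_\lambda w(\lambda)f(\lambda)
\end{equation}
for every function $f$. Thus $y_X$ and $y_Y$ are the cosine and sine transforms of $w$, and the numbers $(J^k)_{11}$ are its moments. In particular, the mean of $w$ is $a_1$.

We use two classical facts, proved in Appendices~\ref{app:unique} and~\ref{app:exist}. The first says that the moments determine the chain, and the second that every distribution on at most $N$ points occurs.

\begin{lemma}\label{lem:unique}
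Let $J$ and $J'$ be $N\times N$ matrices of the form (\ref{eq:J}), with all $b_j\neq0$. If $(J'^k)_{11}=(J^k)_{11}$ for $1\le k\le 2N-1$, then $a'_j=a_j$ and $|b'_j|=|b_j|$ for all $j$.
\end{lemma}

\begin{lemma}\label{lem:exist}
Every probability distribution on at most $N$ real points is the spectral weight of an $N\times N$ matrix of the form (\ref{eq:J}).
\end{lemma}

\section{EXCHANGE MODEL WITHOUT TRANSVERSE FIELD}\label{sec:nofield}

The following is \cite[Theorem 1]{wang}; see also \cite{franco}.

\begin{theorem}\label{th:1}
In the model without transverse field, every $\theta$ with nonzero entries is identifiable from $y_X$. Hence the model is identifiable.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:out}), the output gives the even moments, $(J^{2k})_{11}=(-1)^ky_X^{(2k)}(0)$. The odd moments vanish for every parameter value, because a tridiagonal matrix with zero diagonal exchanges the odd and even sites. Now apply Lemma~\ref{lem:unique}.
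\end{IEEEproof}

\section{EXCHANGE MODEL WITH TRANSVERSE FIELD}\label{sec:field}

\subsection{Measuring $X_1$}

The next result gives \cite[Theorem 2]{wang}. The assumption $N\ge2$, implicit there, is necessary: for one qubit, $y_X=\cos\theta_1t$ determines $|\theta_1|$.

\begin{theorem}\label{th:2}
In the model with transverse field, let $N\geq2$ and $b_1\det J\neq0$. Then some $\theta'$ has the same output $y_X$ as $\theta$, with $|\theta'_1|\neq|\theta_1|$. The hypothesis holds for almost every $\theta$, so the model is unidentifiable when measuring $X_1$.
\end{theorem}

\begin{IEEEproof}
Let $\lambda_1,\dots,\lambda_r$ be the points where $w>0$. They are nonzero because $\det J\ne0$. Also $r\ge2$, because $b_1\neq0$ means that $e_1$ is not an eigenvector.

Choose signs $\epsilon_i=\pm1$ and move the mass $w(\lambda_i)$ to $\epsilon_i|\lambda_i|$. By Lemma~\ref{lem:exist}, the result is the spectral weight of some $\theta'$. The cosine is even, so $y'_X=y_X$, while
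$$\theta'_1=\sum_{i=1}^r\epsilon_i\,w(\lambda_i)|\lambda_i| .$$
The $r\ge2$ numbers $w(\lambda_i)|\lambda_i|$ are positive. Hence $|\theta_1'|$ is strictly larger for equal signs than for mixed signs, and at least one of these two choices gives $|\theta'_1|\neq|\theta_1|$.

Finally, $b_1\det J$ is a nonzero polynomial in $\theta$, since $\det J=1$ at $J=I$.
\end{IEEEproof}

\begin{example}
For two qubits, $\theta=(2,1,2)^T$ has mass $1/2$ at each of $1$ and $3$, and $\theta'=(1,2,1)^T$ has mass $1/2$ at each of $-1$ and $3$. Both give $y_X=(\cos t+\cos3t)/2$.
\end{example}

\subsection{Measuring $Y_1$}

The next result gives \cite[Theorem 3]{wang}, together with the signs of the fields.

\begin{theorem}\label{th:3}
In the model with transverse field, suppose that
\begin{equation}\label{eq:cond}
\begin{array}{l}
\text{all } b_j\neq0,\text{ and}\\
J\text{ and }-J\text{ have no common eigenvalue.}
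\end{array}
\end{equation}
Then every $\theta'$ with the same output $y_Y$ satisfies $a'_j=a_j$ and $|b'_j|=|b_j|$ for all $j$. Condition (\ref{eq:cond}) holds for almost every $\theta$, so the model is identifiable when measuring $Y_1$.
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:out}) and (\ref{eq:spec}),
\begin{equation}\label{eq:sine}
y_Y(t)=\sum_{\lambda>0}\big(w(\lambda)-w(-\lambda)\big)\sin\lambda t .
\end{equation}
Sines with distinct positive frequencies are linearly independent, so $y'_Y=y_Y$ implies
$$w'(\lambda)-w'(-\lambda)=w(\lambda)-w(-\lambda)\quad\text{for all }\lambda\in\mathbb{R}.$$
If $w(\lambda)>0$, then $w(-\lambda)=0$ by (\ref{eq:cond}), and therefore
\begin{equation}\label{eq:key}
w'(\lambda)=w(\lambda)+w'(-\lambda)\ \ge\ w(\lambda).
\end{equation}
Thus $w'\ge w$ everywhere. Both have total mass one, so $w'=w$. The two chains then have the same moments, and Lemma~\ref{lem:unique} applies.

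Finally, the eigenvalues of $J\otimes I+I\otimes J$ are the sums of two eigenvalues of $J$. So (\ref{eq:cond}) says that the polynomial
$$b_1\cdots b_{N-1}\det(J\otimes I+I\otimes J)$$
does not vanish at $\theta$. This polynomial is nonzero, since the determinant is nonzero at $J=I$.
\end{IEEEproof}

\begin{remark}
Inequality (\ref{eq:key}) uses nothing about the competing chain except $w'\ge0$. This is why we need not prove that either system is minimal, that the spectrum is simple, or that $\theta'$ is itself typical.
\end{remark}

\subsection{Atypical cases}

The following converse is not needed for the theorems above. It shows that (\ref{eq:cond}) cannot be weakened.

\begin{proposition}\label{prop:sharp}
In the model with transverse field and $N\ge2$, a value $\theta$ is identifiable from $y_Y$ if and only if (\ref{eq:cond}) holds.
\end{proposition}

\begin{IEEEproof}
Sufficiency is Theorem~\ref{th:3}. If some $b_j=0$, then $J$ is block diagonal and $y_Y$ does not depend on $a_N$.

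Suppose instead that all $b_j\ne0$ and that $\pm\lambda$ are both eigenvalues, with $\lambda\geq0$. Reading the rows of an eigenvalue equation in order shows that no eigenvector has first component zero. Hence $w>0$ at every eigenvalue. We modify $w$ as follows.
\begin{itemize}
\item If $\lambda>0$, move the mass $\min\{w(\lambda),w(-\lambda)\}$ from each of $\pm\lambda$ to $0$.
\item If $\lambda=0$, take an eigenvalue $\mu\ne0$, which exists since $J\neq0$, and move half of $w(0)$ to each of $\pm\mu$.
\end{itemize}
In both cases at least one point leaves the support and at most one enters it. By Lemma~\ref{lem:exist}, the new distribution $w'$ belongs to some $\theta'$. Since $w'-w$ is even, $y_Y$ and the mean $a_1$ are unchanged. The second moment $a_1^2+b_1^2$ has changed, so $|b'_1|\neq|b_1|$.
\end{IEEEproof}

\section{IDENTIFYING A SINGLE MATRIX ELEMENT}\label{sec:element}

For completeness we prove \cite[Theorem 4]{wang}, which is obtained there by a Structure Preserving Transformation. It also follows from the first-order term of the Taylor expansion used in the identification algorithm of that paper.

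\begin{theorem}\label{th:4}
For any real square matrix $A$, the impulse response of $\dot{\mathbf x}=A\mathbf x+e_ju$, $y=e_i^T\mathbf x$ determines $A_{ij}$, including its sign.
\end{theorem}

\begin{IEEEproof}
The impulse response is $y(t)=e_i^Te^{At}e_j$ for $t>0$, so $\dot y(0^+)=A_{ij}$.
\end{IEEEproof}

\section{CONCLUSION}\label{sec:concl}

We have rederived the spin-chain identifiability theorems of \cite{wang} by asking what each output reveals about one probability distribution. Measuring $X_1$ reveals its even part, which is the whole distribution when there is no field, but leaves the signs of the eigenvalues free when there is one. Measuring $Y_1$ reveals its odd part, and positivity supplies the rest whenever $J$ and $-J$ share no eigenvalue. For chains of at least two qubits with nonzero couplings, this spectral condition is also necessary.

These results concern exact data. A natural next step is to quantify how the sensitivity to noise grows as the parameters approach the set where (\ref{eq:cond}) fails.

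\appendices

\section{PROOF OF LEMMA \ref{lem:unique}}\label{app:unique}

\begin{IEEEproof}
Put $(p_1,\dots,p_{2N-1})=(a_1,b_1^2,a_2,\dots,b_{N-1}^2,a_N)$. The entry $(J^k)_{11}$ is a sum over the $k$-step walks on the sites $1,\dots,N$ that start and end at $1$. A pause at site $j$ contributes the factor $a_j$, and a step between $j$ and $j+1$ contributes $-b_j$. Each bond is crossed an even number of times, so each walk contributes a monomial in the $p_l$. There is a unique shortest such walk involving $p_l$: it goes straight out, pauses once if $l$ is odd, and comes straight back. It has exactly $l$ steps. Hence, for $1\le k\le 2N-1$,
$$(J^k)_{11}=p_k\prod_{1\le j<k/2}p_{2j}+R_k(p_1,\dots,p_{k-1}),$$
where the polynomial $R_k$ is the same for $J$ and $J'$. The product is nonzero and involves only $p_1,\dots,p_{k-1}$. Induction on $k$ gives $p'_k=p_k$ for all $k$.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{lem:exist}}\label{app:exist}

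\begin{IEEEproof}
Let the distribution put masses $w_1,\dots,w_N\ge0$ at $\lambda_1,\dots,\lambda_N$, adding points of mass zero if necessary. Set $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ and $u_1=(\sqrt{w_1},\dots,\sqrt{w_N})^T$. Extend $u_1$ by Gram--Schmidt to an orthonormal basis in which $\Lambda u_j\in\mathrm{span}(u_1,\dots,u_{j+1})$ for $j<N$. (If $\Lambda u_j$ already lies in the span of $u_1,\dots,u_j$, any orthogonal unit vector serves as $u_{j+1}$.) With $U=(u_1,\dots,u_N)$, the matrix $J=U^T\Lambda U$ is symmetric and vanishes below its first subdiagonal, so it is tridiagonal. For every $f$ we have $(f(J))_{11}=u_1^Tf(\Lambda)u_1=\sum_iw_if(\lambda_i)$, so $J$ has the required spectral weight by (\ref{eq:spec}).
\end{IEEEproof}

\end{document}
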